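\documentclass[aip,preprint]{revtex4-1}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}
\begin{document}

\title{Sharp Limits for Denoising-Induced Normal Forms of Analytic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Equations are usually fitted to data that have first been smoothed. We determine how close smoothing can bring a system to a normal form. We consider \(\dot x=\eps F(t,x)\) in any dimension, with \(F\) bounded and analytic in \(x\) and merely continuous in \(t\), and windows \([t-\ell,t+\ell]\) with \(\eps\ell\) below a fixed constant. Linearly filtered trajectories then solve an exact differential equation. For every linear filter, we find the worst-case size of the part of this equation that oscillates faster than a cutoff \(\nu\), up to constant factors in the exponent and in the cutoff. We then optimize over all denoisers, linear or not, that act coordinatewise and commute with time shifts and with the addition of constants. The least possible worst-case fast part has relative size
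\[
\exp\Big(-\big(\tfrac{\pi}{2}+o(1)\big)\frac{\ell\nu}{\log R}\Big)\quad\text{as}\quad R=\frac{\ell\nu}{\log(1/(\eps\ell))}\to\infty,
\]
and an explicit double-exponential kernel attains it. For analytic networks of phase oscillators, this kernel produces a resonant normal form with a remainder bound independent of the frequencies and of the network size. We also bound the error with which regression recovers this normal form.
\end{abstract}

\maketitle

\begin{quotation}
A low-pass filter removes the fast oscillations of a signal. Does it also remove the fast terms of the equation that the signal obeys? For slowly evolving analytic systems, we show that a suitable filter does so with exponential accuracy, whether the forcing is periodic, quasi-periodic or irregular. However, a filter can perform very well on signals and much worse on equations. We identify an asymptotically optimal filter and show that coordinatewise nonlinear denoising with the same window cannot improve its worst-case exponent.
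\end{quotation}

\section{Introduction}

Regression methods can identify a vector field from sampled trajectories \cite{brunton}. Experimental trajectories are commonly smoothed beforehand, so the equation being identified is that of the smoothed data. It may look quite different from the original one. For instance, regression on filtered phases of pairwise coupled chemical oscillators returns the three-body terms of a normal form \cite{nijholt}.

Kiran \cite{kiran} proposed that the filter itself acts as a normal-form transformation. For a \(T\)-periodic system with velocity of order \(\eps\), that work shows that the moving average of length exactly \(T\) obeys the first-order averaged equation up to \(\mathcal O(\eps^2)\). This error is as large as the three-body terms just mentioned. Moreover, data often have no common period, and their combination frequencies need not leave a gap between slow and fast.

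This raises three questions. Which filters act as normal-form transformations when nothing is known about the time dependence? How accurate can they be? Can nonlinear denoising do better?

We answer these questions in the worst case over systems that are analytic in the state, for windows up to a fixed fraction of the slow time \(1/\eps\). Theorem~\ref{thm:every} estimates the accuracy of an arbitrary linear filter from above and below. Theorem~\ref{thm:sharp}, our main result, gives the optimal exponent with its sharp constant over a class of coordinatewise nonlinear denoisers. Theorem~\ref{thm:net} applies the optimal filter to the recovery of oscillator networks. The upper bounds involve no homological equation, and hence no small divisors.

Several earlier ideas are close to ours. Local time averages enter the first-order averaging theory of Eckhaus \cite{eckhaus,sanders}. Kernel averages are used in multiscale integrators \cite{engquist} and to retain near-resonances in wave--mean flow decompositions \cite{seitz}. Exponentially accurate averaging is due to Neishtadt \cite{neishtadt} for periodic forcing and to Sim\'o \cite{simo} for Diophantine forcing; their transformations are built from the vector field. Gelfreich and Vieiro \cite{gv} reach exponential accuracy for near-identity maps using weighted sums of iterates, which corresponds to sampling at a known period. D\"onmez and Rink \cite{donmez} reconstruct first- and second-order normal forms of phase networks from noisy phase increments. Our kernel has the decay used in double-exponential quadrature \cite{takahasi}, where Sugihara \cite{sugihara} proved an optimal rate with a similar logarithm. We are not aware of earlier sharp bounds for the equation obeyed by denoised data.

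\section{Problem Setup}

We observe solutions of
\begin{equation}\label{sys}
\dot x=\eps F(t,x),\qquad x\in\R^d,
\end{equation}
and replace them by \(y=\mathcal F[x]\), where the denoiser \(\mathcal F\) reads the data on \([t-\ell,t+\ell]\). The basic example is a linear filter,
\begin{equation}
y(t)=K*x(t)=\int x(t-s)\,K(ds),\qquad \hat K(\mu)=\int e^{-i\mu s}K(ds).
\end{equation}
The admissible fields and denoisers are specified in Sec.~\ref{sec:assume}. Throughout, \(|\cdot|\) is the maximum norm on \(\mathbb C^d\), and \(\|K\|\) is the total variation of a measure or the \(L^1\) norm of a function.

\subsection{Regression-based Reconstruction}

Fix a cutoff \(\nu>0\). Let \(\mathcal B_\nu\) be the space of bounded continuous functions on \(\R\) whose distributional Fourier transform is supported in \([-\nu,\nu]\). We call a vector field \(\Gamma(t,y)\) \emph{\(\nu\)-slow} if the components of \(\Gamma(\cdot,y)\) lie in \(\mathcal B_\nu\) for each \(y\).

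This notion contains the usual normal forms. A \(T\)-periodic field with \(2\pi/T>\nu\) is \(\nu\)-slow exactly when it is autonomous. A quasi-periodic field with frequency vector \(\omega\) is \(\nu\)-slow exactly when all its Fourier modes are near-resonant, that is, \(|k\cdot\omega|\le\nu\).

The \emph{equation leakage} \(\Lambda(\mathcal F,\nu)\) is the infimum of all \(\eta\) with the following property. For each admissible \(F\), in any dimension, there is a \(\nu\)-slow \(\Gamma\) such that
\begin{equation}\label{leak}
|\dot y(t)-\eps\Gamma(t,y(t))|\le\eps\eta
\end{equation}
for all denoised solutions \(y\) and all times at which \(\dot y\) exists. Thus \(\eps\Lambda\) is the worst-case residual of a regression with unlimited noise-free data and a library containing every slow field.

For a linear filter, we compare \(\Lambda\) with the \emph{signal leakage}
\begin{equation}
E(\mu)=\sup_{|g|\le1}\ \inf_{Q\in\mathcal B_\mu}\ \sup_t|K*g(t)-Q(t)|,
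\end{equation}
where \(g\) is real and continuous. This quantity involves no dynamics.

\subsection{Averaging Theory}

Two classical rates serve as benchmarks. For signals, the best windows supported in \([-\ell,\ell]\) attenuate the frequencies above \(\nu\) by a factor \(e^{-(1+o(1))\ell\nu}\) \cite{slepian}. For equations, Neishtadt's iteration constructs from \(F\) a near-identity transformation after which the field is \(\nu\)-slow up to a relative error
\begin{equation}\label{bench}
2e^{-c\nu/\eps}.
\end{equation}
Appendix~\ref{app:bench} recalls why this needs no periodicity. If filtering were a perfect substitute for that transformation, a window of order \(1/\eps\) would reproduce Eq.~(\ref{bench}).

\section{Main Results: An Informal Overview}

\subsection{Filtering as a Normal-Form Transformation}

When \(\eps\ell\|K\|\) is small, a linear filter is an invertible change of coordinates, and \(\dot y=\eps G(t,y)\) holds exactly for all time. The field \(G\) can oscillate at frequency \(\nu\) for two reasons. The filter may transmit that frequency. It may also transmit a lower frequency \(\mu\), with displacement \(\eps E(\mu)/\mu\), from which the nonlinearity generates a harmonic of order \(\nu/\mu\). This suggests the index
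\begin{equation}\label{index}
I(K,\nu)=\min\Big\{\log\Big(e+\frac1{E(\nu)}\Big),\ \inf_{0<\mu\le\nu}\frac{\nu}{\mu}\log\Big(e+\frac{\mu}{\eps E(\mu)}\Big)\Big\}.
\end{equation}
We prove that there is no further obstruction: \(\log(1/\Lambda)\) is comparable to \(I\), up to a factor \(6\) in the cutoff. A good filter must therefore attenuate at a steady exponential rate well below the cutoff.

\subsection{The Optimal Denoiser}

A finite window limits this rate. Set
\begin{equation}\label{params}
\lambda=\log\frac1{\eps\ell},\qquad R=\frac{\ell\nu}{\lambda},\qquad N=\frac{\ell\nu}{\log R}.
\end{equation}
As \(R\to\infty\), the least leakage among admissible denoisers is \(e^{-(\pi/2+o(1))N}\). It is attained by the probability density
\begin{equation}\label{kernel}
K_*(s)\propto\exp\Big(-\lambda\cosh\frac{s\log R}{\ell}\Big),\qquad |s|\le\ell .
\end{equation}
For \(\ell=1/(32\eps)\), the exponent has order \((\nu/\eps)/\log(\nu/\eps)\). Such denoisers therefore come within a logarithm of the exponent in Eq.~(\ref{bench}) without knowing \(F\), and they cannot come closer.

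\section{Illustrative Example}

Consider the two phase equations
\begin{equation}
\dot u=\eps\cos\mu t,\qquad \dot v=\frac\eps2\cos\Big(u-\frac\eps\mu\sin\mu t\Big).
\end{equation}
Here \(\dot v\) is constant along each solution. For an even filter, the filtered phases therefore satisfy
\begin{equation}
\dot{\bar u}=\eps\hat K(\mu)\cos\mu t,\qquad \dot{\bar v}=\frac\eps2\cos(\bar u-\rho\sin\mu t),\qquad \rho=\frac{\eps\hat K(\mu)}{\mu}.
\end{equation}
The second equation contains each frequency \(m\mu\) with a weight given by the Bessel function \(J_m(\rho)\). This weight depends on \(\hat K(\mu)\), and it survives even if \(\hat K(m\mu)=0\).

Now take \(\ell=1/(32\eps)\), let \(n=\ell\nu\) be large, and apply a moving average of length \(2\ell/m\) a total of \(m\) times. Then
\begin{equation}
\hat K(\mu)=\Big(\frac{\sin(\ell\mu/m)}{\ell\mu/m}\Big)^m .
\end{equation}
We use the inequality \(E(\mu)\ge|\hat K(\mu')|/2\) for \(\mu'>\mu\), from Appendix~\ref{app:prelim}. Choosing \(\mu'\in(\nu,\nu+\pi m/\ell]\) where the sine has modulus one gives \(E(\nu)\ge\frac12(n/m+\pi)^{-m}\). Also \(\hat K(\sqrt m/\ell)\ge5/6\), so \(E(\mu)\ge5/12\) at \(\mu=\min\{\nu,\sqrt m/(2\ell)\}\). Hence
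\begin{equation}
I(K,\nu)\le C\min\{m,\,1+n/\sqrt m\}\log n .
\end{equation}

For \(m=\lfloor n/e\rfloor\), every frequency above \(\nu\) is attenuated in the signal by at least \(e^{-m}\). Yet Theorem~\ref{thm:every} shows that the equation leakage is at least \(\exp(-C\sqrt n\log n)\). No number of passes does better than \(\exp(-Cn^{2/3}\log n)\). With the same window, \(K_*\) achieves \(\exp(-(\pi/2+o(1))\,n/\log n)\).

\section{Formal Statements}

\subsection{Technical Assumptions\label{sec:assume}}

Write \(S_\rho=\{x\in\mathbb C^d:|\im x|<\rho\}\).

\textbf{[A1]} A field \(F:\R\times S_1\to\mathbb C^d\) is admissible if it is continuous, holomorphic in \(x\), real for real \(x\), and satisfies \(|F|\le1\). It may depend on \(\eps\).

\textbf{[A2]} A denoiser with window \(\ell\) is a map \(\mathcal F\) from real \(C^1\) functions on \(\R\) to real locally Lipschitz functions, applied to each coordinate. It commutes with time shifts, it satisfies \(\mathcal F[x+a]=\mathcal F[x]+a\) for constants \(a\), and \(\mathcal F[x](t)\) depends only on the restriction of \(x\) to \([t-\ell,t+\ell]\). It may depend on \(\eps\) and \(\nu\). Neither linearity nor continuity of \(\mathcal F\) is required; running medians are an example.

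\textbf{[A3]} A linear filter is a real measure \(K\) on \([-\ell,\ell]\) of total mass one, with \(\|K\|\le A\) and \(A\eps\ell\le1/32\).

\subsection{Filtering as a Normal-Form Transformation}

\begin{theorem}\label{thm:every}
Let \(K\) satisfy [A3] and let \(\nu\ge\eps\).
\begin{enumerate}
\item For every admissible \(F\), there are analytic diffeomorphisms \(H(t,\cdot)\) of \(\R^d\) with \(|H(t,x)-x|\le A\eps\ell\), and a continuous field \(G\) on \(\R\times S_{1/4}\), holomorphic in the state and bounded by \(A\), such that every filtered solution satisfies
\begin{equation}
y(t)=H(t,x(t)),\qquad \dot y(t)=\eps G(t,y(t)),\qquad t\in\R .
\end{equation}
\item There are constants \(c,C>0\), depending only on \(A\), such that
\begin{equation}
\Lambda(K,\nu)\ge e^{-C I(K,\nu)},\qquad \Lambda(K,6\nu)\le Ce^{-cI(K,\nu)} .
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{The Optimal Denoiser}

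\begin{theorem}\label{thm:sharp}
For every \(\delta>0\) there is \(R_0\) with the following property. Let \(\eps\ell\le1/32\), define \(R\) and \(N\) by Eq.~(\ref{params}), and suppose that \(R\ge R_0\).
\begin{enumerate}
\item The filter in Eq.~(\ref{kernel}) satisfies \(\Lambda(K_*,\nu)\le e^{-(\pi/2-\delta)N}\).
\item Every denoiser satisfying [A2] has \(\Lambda(\mathcal F,\nu)\ge e^{-(\pi/2+\delta)N}\).
\end{enumerate}
Item 2 remains true if only time-periodic fields are admitted. If only time-periodic fields with \(d=2\) are admitted, it holds with \(2\pi\) in place of \(\pi/2\).
\end{theorem}

\subsection{Reconstruction of Oscillator Networks}

Consider a network
\begin{equation}\label{net}
\dot\varphi=\omega+\eps f(\varphi),
\end{equation}
where \(f\) is autonomous, admissible and \(2\pi\)-periodic in each variable, and \(\omega\in\R^d\) is arbitrary. Let \(\psi=K_**\varphi\) denote the filtered unwrapped phases.

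\begin{theorem}\label{thm:net}
There is an absolute constant \(R_0\) such that the following hold when \(\eps\ell\le1/32\) and \(R\ge R_0\).
\begin{enumerate}
\item We have \(\psi=h(\varphi)\) and \(\dot\psi=\omega+\eps g(\psi)\), where \(h\) is an analytic diffeomorphism of the torus within \(\eps\ell\) of the identity. The field \(g\) is uniformly within \(e^{-3N/2}\) of a field containing only modes with \(|k\cdot\omega|\le\nu\).

\item Let \(\varphi^{\rm obs}\) be continuous, with \(|\varphi^{\rm obs}-\varphi|\le\zeta\), and put \(\psi^{\rm obs}=K_**\varphi^{\rm obs}\). Let the finite library \(\mathcal L\subset\mathbb Z^d\) contain all \(k\) with \(|k\cdot\omega|\le\nu\) and \(\|k\|_1\le6N\). Suppose that the matrix \(\Psi=(e^{ik\cdot\psi^{\rm obs}(t_j)})_{j\le P,\,k\in\mathcal L}\) satisfies \(\|\Psi c\|_2\ge\gamma\sqrt P\|c\|_2\) for some \(\gamma>0\) and all \(c\). Let \(\hat c_i\) be the least-squares fit to the values \(\dot\psi^{\rm obs}_i(t_j)\), and let \(c_i\) list the Fourier coefficients of \(\omega_i+\eps g_i\) on \(\mathcal L\). Then
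\begin{equation}
\|\hat c_i-c_i\|_2\le\frac1\gamma\Big(25^d\,\eps\,e^{-N}+\frac{4\zeta\sqrt\lambda\,\log R}{\ell}\Big).
\end{equation}

\item Fix \(f,\omega,\nu\) and let \(\eps\to0\). Suppose that \(\varphi=z+\eps u(z)\) carries Eq.~(\ref{net}) to the second-order normal form \(\dot z=\omega+\eps\bar f(z)+\mathcal O(\eps^3)\). Here \(u\) and \(\bar f\) are trigonometric polynomials whose degrees and coefficients are bounded uniformly in \(\eps\). Assume that the modes of \(\bar f\) satisfy \(k\cdot\omega=0\) and those of \(u\) satisfy \(|k\cdot\omega|\ge2\nu\). Then
\begin{equation}
\eps g=\eps\bar f+\mathcal O(\eps^3\ell^2+\eps e^{-N}).
\end{equation}
\end{enumerate}
\end{theorem}

Item 2 requires neither measured derivatives nor exact representability in the library, and its condition on \(\Psi\) can be checked on the data. In item 3, taking \(\ell\) to be a large multiple of \(\log(1/\eps)\) gives the error \(\mathcal O(\eps^3\log^2(1/\eps))\). The filtered equation then contains the classical terms of order \(\eps^2\), including the emergent three-body interactions.

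\section{Conclusion}

For analytic systems, filtering can be an exponentially accurate normal-form transformation under arbitrary bounded continuous forcing. Its accuracy is governed by the filter's behavior at all frequencies up to the cutoff. This costs a logarithm relative to both classical benchmarks, and coordinatewise nonlinear denoising does not recover it.

Our lower bounds concern the worst case, so a particular system may be normalized more accurately. We have not treated denoisers that mix coordinates, windows much longer than \(1/\eps\), or fields of finite smoothness.

\section*{Data Availability}
This work is theoretical and uses no data.

\appendix

\section{Analytic Preliminaries\label{app:prelim}}

Constants \(c,C\) may depend on \(A\), and \(C_\theta\) may also depend on \(\theta\). None depends on \(d\).

We use the following standard facts \cite{boas}. Each \(Q\in\mathcal B_\nu\) extends to an entire function with \(|Q(t+i\tau)|\le e^{\nu|\tau|}\sup_\R|Q|\). If \(Q\) is integrable, the same inequality holds for \(L^1\) norms on horizontal lines. A product of two elements of \(\mathcal B_\nu\) lies in \(\mathcal B_{2\nu}\). For \(|\mu|>\nu\), the mean value of \(Q(t)e^{-i\mu t}\) over \(\R\) is zero. Applying the last fact to the input \(\cos\mu' t\) gives
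\begin{equation}\label{Elow}
E(\mu)\ge\tfrac12|\hat K(\mu')|\qquad(|\mu'|>\mu).
\end{equation}

Fix a real even Schwartz function \(W\) whose transform equals one near \([-1,1]\) and vanishes outside \([-2,2]\). Put \(W_\mu(t)=\mu W(\mu t)\). Convolution with \(W_\mu\) fixes \(\mathcal B_\mu\), and the total variation of a measure is its norm as a convolution operator on bounded continuous functions. Therefore
\begin{equation}\label{VP}
\|K-W_\mu*K\|\le(1+\|W\|)E(\mu).
\end{equation}

The first lemma turns local approximate analyticity into approximation by \(\mathcal B_\nu\). Its multiplier is a classical device of sampling theory \cite{helms}.

\begin{lemma}\label{lem:glue}
Let \(0<\theta\le1/4\), \(\sigma\nu\ge1\), \(L=6\sigma/\theta\), and \(D=\{|\operatorname{Re}z|\le L,\ |\im z|\le\sigma\}\). There is a real, even, integrable \(V\in\mathcal B_\nu\) with the following property. Let \(g\) be continuous on \(\R\), and let \(\tilde g\) be continuous on \(D\) and holomorphic inside. If \(|g|,|\tilde g|\le B\), and \(|g-\tilde g|\le\eta\) on \([-L,L]\), then
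\[
|V*g(0)-g(0)|\le C_\theta\big(\sigma\nu\,\eta+Be^{-(1-2\theta)\sigma\nu}\big).
\]
\end{lemma}

\emph{Proof.} Put \(m=\lceil\sigma\nu\rceil\), \(\beta=\theta\nu/m\) and \(\nu_1=(1-\theta)\nu\), so that \(\beta L\ge3\). Define
\[
V(s)=\frac{\sin\nu_1s}{\pi s}\,w(s),\qquad w(z)=\Big(\frac{\sin\beta z}{\beta z}\Big)^m .
\]
Then \(V\in\mathcal B_\nu\), and \(|w(z)|\le e^{\theta\nu|\im z|}\min\{1,|\beta z|^{-m}\}\). The region \(|s|>L\) contributes at most \(3^{-m}B\) to \(V*g(0)\). Replacing \(g\) by \(\tilde g\) on \([-L,L]\) and at \(0\) costs at most \((1+\nu L)\eta\).

Let \(D_\pm\) be the upper and lower halves of \(\partial D\), both oriented from \(-L\) to \(L\). The residue theorem gives
\[
\int_{-L}^LV\tilde g\,ds-\tilde g(0)=\frac1{2\pi i}\Big(\int_{D_+}e^{i\nu_1z}\frac{w\tilde g}{z}\,dz-\int_{D_-}e^{-i\nu_1z}\frac{w\tilde g}{z}\,dz\Big).
\]
The integrands are bounded by \(Be^{-(1-2\theta)\sigma\nu}/\sigma\) on the horizontal sides and by \(3^{-m}B/L\) on the vertical sides. Since \(3^{-m}\le e^{-\sigma\nu}\), the claim follows. \(\square\)

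\begin{lemma}\label{lem:inv}
Let \(Y:S_{3/4}\to\mathbb C^d\) be holomorphic with \(|Y(a)-a|\le1/16\). For \(y\in S_{1/4}\), the equation \(Y(a)=y\) has a unique solution, and \(|a-y|\le1/16\). The solution is holomorphic in \(y\), and it inherits continuous or holomorphic dependence of \(Y\) on parameters. If two such maps differ by at most \(\eta\), their solutions differ by at most \(4\eta/3\).
\end{lemma}

\emph{Proof.} Cauchy's estimate along complex lines gives \(\|DY-\mathrm{Id}\|\le1/4\) on \(S_{1/2}\). Every solution lies in the closed ball of radius \(1/16\) about \(y\). On that ball, \(a\mapsto y+a-Y(a)\) is a self-map and a contraction with constant \(1/4\). All the claims follow from the contraction principle. \(\square\)

\section{Proof of Theorem 1}

\subsection{The Exact Equation}

Let \(X(s;t,a)\) be the solution of Eq.~(\ref{sys}) that equals \(a\) at time \(t\). For \(a\in S_{3/4}\) and \(|s-t|\le1/(4\eps)\), it exists, is holomorphic in \(a\), and satisfies \(|X-a|\le\eps|s-t|\). Define
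\[
H(t,a)=\int X(t-s;t,a)\,K(ds).
\]
Then \(|H(t,a)-a|\le A\eps\ell\le1/32\), so Lemma~\ref{lem:inv} inverts \(H(t,\cdot)\) over \(S_{1/4}\). The inverse is real at real points. Put
\[
G(t,y)=\int F\big(t-s,X(t-s;t,a)\big)\,K(ds),\qquad a=H(t,\cdot)^{-1}(y).
\]
For a real solution \(x\), we have \(K*x(t)=H(t,x(t))\) and \((K*x)'=K*\dot x\). This proves item 1.

\subsection{From the Kernel to the Equation}

The next lemma shows that \(G\) inherits approximate analyticity in time from the kernel, however rough \(F\) is in time.

\begin{lemma}\label{lem:key}
Assume [A3], \(0<\theta\le1/4\) and \(\sigma\nu\ge1\). Let \(\tilde K\) be holomorphic near the strip \(|\im z|\le\sigma\), and suppose that
\[
\|K-\tilde K\|\le\eta,\qquad \sup_{|\tau|\le\sigma}\|\tilde K(\cdot+i\tau)\|\le B,\qquad B\ge A,\qquad \eps\sigma B\le\theta/384 .
\]
Then the \(\nu\)-slow field \(\Gamma(\cdot,y)=V*G(\cdot,y)\) satisfies
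\[
|G-\Gamma|\le C_\theta\big(\sigma\nu\,\eta+Be^{-(1-2\theta)\sigma\nu}\big)\quad\text{on }\R\times S_{1/4}.
\]
In particular, the right-hand side bounds \(\Lambda(K,\nu)\).
\end{lemma}

\emph{Proof.} Admissibility is invariant under time shifts, so it suffices to work at \(t=0\). Take \(L\) and \(D\) from Lemma~\ref{lem:glue}, and note that \(\eps LB\le1/64\). For \(a\in S_{3/4}\), set \(b(s,a)=F(s,X(s;0,a))\) when \(|s|\le1/(4\eps)\), and \(b(s,a)=0\) otherwise. For real \(|t|\le L\), let
\[
Y(t,a)=\int X(t-s;0,a)\,K(ds)=H(0,a)+\eps\int_0^t(K*b)(s,a)\,ds .
\]
We have \(|Y(t,a)-a|\le A\eps(\ell+L)\le1/16\).

Fix \(y\in S_{1/4}\), and let \(a(t)\) solve \(Y(t,a(t))=y\). The point \(X(t;0,a(t))\) lies in \(S_{1/2}\), and \(H(t,\cdot)\) maps it to \(y\). Hence
\[
G(t,y)=(K*b)(t,a(t)),\qquad |t|\le L .
\]

Now repeat the construction with \(\tilde K\). The function \((\tilde K*b)(z,a)=\int\tilde K(z-s)b(s,a)\,ds\) is holomorphic in both variables and bounded by \(B\) on \(D\times S_{3/4}\). Thus
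\[
\tilde Y(z,a)=H(0,a)+\eps\int_0^z(\tilde K*b)(s,a)\,ds
\]
satisfies \(|\tilde Y-a|\le1/32+2\eps LB\le1/16\). Let \(\tilde a(z)\) solve \(\tilde Y(z,\tilde a(z))=y\), and put \(\tilde G(z)=(\tilde K*b)(z,\tilde a(z))\). This function is continuous on \(D\), holomorphic inside, and bounded by \(B\).

On \([-L,L]\) we have \(|Y-\tilde Y|\le\eps L\eta\), so \(|a(t)-\tilde a(t)|\le\eta/48\). By Cauchy's estimate, \((K*b)(t,\cdot)\) is \(4A\)-Lipschitz on \(S_{1/2}\). It follows that \(|G(t,y)-\tilde G(t)|\le\eta+A\eta/12\). Applying Lemma~\ref{lem:glue} to each component finishes the proof. \(\square\)

\subsection{The Upper Bound}

Write \(I=I(K,\nu)\). Since \(|\hat K(2\eps)|\ge1-2A\eps\ell\), Eq.~(\ref{Elow}) gives \(E(\eps)\ge1/3\). Taking \(\mu=\eps\) in Eq.~(\ref{index}) shows that \(I\le2\nu/\eps\).

Let \(c_0\le1/8\) be a small constant, fixed below, and set \(\sigma=c_0I/\nu\). Then \(\eps\sigma\le2c_0\). If \(\sigma\nu<1\), the trivial bound \(\Lambda\le A\) suffices. Otherwise choose \(\mu_j=2^j\mu_0\), \(0\le j\le J\), with \(\mu_J=\nu\) and \(1\le\sigma\mu_0<2\). The definition of \(I\) gives
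\[
E(\nu)\le2e^{-I},\qquad \eps E(\mu_j)\le2\mu_je^{-\sigma\mu_j/c_0}.
\]

Take \(\tilde K=W_\nu*K\), and write
\[
\tilde K=W_{\mu_0}*K+\sum_{j<J}(W_{\mu_{j+1}}-W_{\mu_j})*K .
\]
By Eq.~(\ref{VP}) and the monotonicity of \(E\), the \(j\)th summand has norm at most \(CE(\mu_j)\). It lies in \(\mathcal B_{4\mu_j}\), while \(\tilde K\in\mathcal B_{2\nu}\). We may therefore take
\[
B=C\min\Big\{e^{2\sigma\nu},\ 1+\sum_{j<J}E(\mu_j)e^{4\sigma\mu_j}\Big\},\qquad \eta=Ce^{-I}.
\]
Then
\[
\eps\sigma B\le Cc_0+C\sum_{j\ge0}2^{j}e^{-(1/c_0-4)2^j},
\]
which is below \(1/1536\) for small \(c_0\). Lemma~\ref{lem:key}, with \(\theta=1/4\) and cutoff \(6\nu\), yields
\[
\Lambda(K,6\nu)\le C\big(Ie^{-I}+e^{2\sigma\nu}e^{-3\sigma\nu}\big)\le Ce^{-c_0I}.
\]

\subsection{Test Systems}

All our lower bounds come from one family of systems.

\begin{lemma}\label{lem:test}
Let \(\mathcal F\) satisfy [A2] and \(\Lambda(\mathcal F,\nu)<e^{-M}\). Let \(\xi_1,\dots,\xi_m\) be real \(C^1\) functions with \(|\xi_j'|\le\eps\), and put \(p_j=\mathcal F[\xi_j]\). For every \(r>0\) there is \(Q\in\mathcal B_\nu\) with
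\[
\sup_t\big|Q(t)-e^{ir(p_1(t)+\dots+p_m(t))}\big|\le2e^{rm-M}.
\]
\end{lemma}

\emph{Proof.} The following system on \(\R^{m+1}\) is admissible:
\begin{equation}\label{testsys}
\dot u_j=\xi_j'(t),\qquad \dot v=\eps e^{-rm}\cos\Big(r\sum_j(u_j-\xi_j(t))\Big).
\end{equation}
Its solutions have \(u_j=a_j+\xi_j\), and \(v\) is affine in \(t\). Shifting an affine function in time amounts to adding a constant. By [A2], \(\mathcal F[v]\) is therefore affine with the same slope as \(v\). Since \(y_j=a_j+p_j\), the denoised solutions satisfy
\[
\dot y_{m+1}=\eps e^{-rm}\cos\Big(r\sum_j(y_j-p_j(t))\Big).
\]
At any given time, every point of \(\R^{m+1}\) lies on a denoised solution. By Eq.~(\ref{leak}), there is thus a \(\nu\)-slow \(\Gamma\) with
\[
\Big|e^{rm}\Gamma_{m+1}(t,y)-\cos\Big(r\sum_j(y_j-p_j(t))\Big)\Big|\le e^{rm-M}
\]
for all \(y\) and almost all \(t\). Continuity in \(t\) extends this to all \(t\). Take \(Q=e^{rm}\big(\Gamma_{m+1}(\cdot,0)+i\Gamma_{m+1}(\cdot,y')\big)\), where \(y'=(\pi/(2r),0,\dots,0)\). \(\square\)

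With \(m=1\), this already forces the output of the denoiser to be nearly analytic.

\begin{lemma}\label{lem:phase}
In Lemma~\ref{lem:test}, let \(m=1\), write \(p=p_1\), and let \(M\) exceed a suitable absolute constant. There is a function \(q\), holomorphic on \(|\im z|<M/(4\nu)\), with \(|\im q|\le2\) there and \(|q-p|\le e^{-M/2}\) on \(\R\).
\end{lemma}

\emph{Proof.} Take \(r=M/4\), so that \(|Q-e^{irp}|\le2e^{-3M/4}\). Put \(Q^*(z)=\overline{Q(\bar z)}\). The function \(QQ^*-1\) lies in \(\mathcal B_{2\nu}\) and is bounded by \(5e^{-3M/4}\) on \(\R\). In the strip it is therefore bounded by \(5e^{-M/4}\le1/2\). There we also have \(|Q|,|Q^*|\le2e^{M/4}\), so
\[
\tfrac14e^{-M/4}\le|Q|\le2e^{M/4}.
\]
Thus \(q=(\log Q)/(ir)\) is holomorphic and \(|\im q|\le2\). On \(\R\), the continuous function \(Qe^{-irp}\) stays within \(2e^{-3M/4}\) of one. A single choice of branch therefore gives \(|q-p|\le e^{-M/2}\) on all of \(\R\). \(\square\)

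\subsection{The Lower Bound}

Suppose that \(\Lambda(K,\nu)<e^{-M}\), with \(M\) large. Since \(I\ge1\), it suffices to prove that \(I\ge cM\). The systems \(\dot u=\eps g(t)\) show that
\begin{equation}\label{EL}
E(\nu)\le\Lambda(K,\nu),
\end{equation}
which handles the first term of Eq.~(\ref{index}).

Let \(g\) be real and continuous with \(|g|\le1\). Apply Lemma~\ref{lem:phase} to a primitive of \(\eps g\), so that \(p'=\eps K*g\), and put \(\sigma=M/(4\nu)\). The gradient estimate for the bounded harmonic function \(\im q\) gives \(|q'|\le C/\sigma\) on \(|\im z|\le\sigma/2\). Decompose
\[
p'=(p'-W_\nu*p')+W_\nu'*(p-q)+W_\nu*q' .
\]
The first two terms are bounded by \(C\eps e^{-M}\) and \(C\nu e^{-M/2}\). The third is holomorphic and bounded by \(C/\sigma\) on \(|\im z|\le\sigma/2\).

Let \(2/\sigma\le\mu\le\nu\). By Lemma~\ref{lem:glue} with \(\eta=0\) and \(\theta=1/4\), the third term is uniformly within \(C\sigma^{-1}e^{-\sigma\mu/4}\) of \(\mathcal B_\mu\). Since \(\eps\le\nu\le M\mu/8\) and \(\sigma\mu\le M/4\), we obtain \(\eps E(\mu)\le C\mu e^{-\sigma\mu/4}\). Consequently,
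\[
\log\Big(e+\frac{\mu}{\eps E(\mu)}\Big)\ge\max\{1,\ \sigma\mu/4-C\}\ge c\sigma\mu .
\]
The bound by \(c\sigma\mu\) is trivial for \(\mu<2/\sigma\). Multiplying by \(\nu/\mu\) gives \(I\ge cM\). \(\square\)

\section{Proof of Theorem 2}

Here \(\lambda\ge\log32>1\). As \(R\to\infty\), we have \(N\to\infty\), \(\lambda/N\to0\) and \(N/(\ell\nu)\to0\), uniformly in the other parameters. We fix \(\theta\in(0,1/4]\), small in terms of \(\delta\), and then take \(R\) large. In this appendix, constants may depend on \(\theta\) and \(\delta\).

\subsection{Proof of Theorem 2, item (1)}

Let \(\tilde K\) be the probability density given by Eq.~(\ref{kernel}) on the whole line. In the variable \(u=s\log R/\ell\), its normalizing constant satisfies
\begin{equation}\label{Z}
Z=\int_\R e^{-\lambda\cosh u}du\ge\int_{|u|\le\lambda^{-1/2}}e^{-\lambda\cosh u}du\ge2\lambda^{-1/2}e^{-\lambda-1},
\end{equation}
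because \(\cosh u\le1+u^2\) for \(|u|\le1\). The kernel \(K_*\) is the normalized restriction of \(\tilde K\) to \([-\ell,\ell]\), so
\[
\|K_*-\tilde K\|\le\frac4Z\int_{\log R}^\infty e^{-\lambda e^u/2}du\le\frac{8e^{-\lambda R/2}}{Z\lambda R}\le Ce^{\lambda-\ell\nu/2}.
\]

Put \(\sigma=(1-\theta)\pi\ell/(2\log R)\). For \(|v|\le(1-\theta)\pi/2\), we have \(\operatorname{Re}\cosh(u+iv)\ge\theta\cosh u\ge\theta u^2/2\). Hence
\[
\sup_{|\tau|\le\sigma}\|\tilde K(\cdot+i\tau)\|\le\frac1Z\sqrt{\frac{2\pi}{\lambda\theta}}\le Ce^\lambda=:B .
\]
Since \(e^\lambda=1/(\eps\ell)\), we have \(\eps\sigma B=C\sigma/\ell\to0\). Lemma~\ref{lem:key} applies with \(A=1\) and gives
\begin{equation}\label{upper}
|G-\Gamma|\le Ce^\lambda\big(Ne^{-\ell\nu/2}+e^{-(1-2\theta)(1-\theta)\pi N/2}\big)\le e^{-(\pi/2-\delta)N}.
\end{equation}
This proves item 1. \(\square\)

\subsection{Proof of Theorem 2, item (2)}

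Put \(\alpha=\pi/2+\delta\), \(M=\alpha N\) and \(\sigma=M/\nu=\alpha\ell/\log R\). For large \(R\), we have \(\sigma\le\ell\). Suppose that \(\Lambda(\mathcal F,\nu)<e^{-M}\).

\emph{Step 1: a periodic input.} Choose an \(8\ell\)-periodic \(C^1\) function \(\xi\), with \(|\xi'|\le\eps\), that equals \(0\) on \([-(4-\theta)\ell,-\theta\ell]\) and \(\theta\eps\ell\) on \([\theta\ell,(4-\theta)\ell]\). By [A2], the function \(w=e^{i\mathcal F[\xi]}\) is continuous and \(8\ell\)-periodic. It takes constant values \(w_\pm\) on the intervals \(\pm[(1+\theta)\ell,(3-\theta)\ell]\), and
\begin{equation}\label{jump}
|w_+-w_-|=|e^{i\theta\eps\ell}-1|\ge\tfrac12\theta e^{-\lambda}.
\end{equation}
Let \(w_\mu\), for \(\mu\in\frac{\pi}{4\ell}\mathbb Z\), be its Fourier coefficients.

\emph{Step 2: tensor powers.} Fix \(\mu\ne0\) and put \(m=\lfloor\nu/|\mu|\rfloor+1\). Apply Lemma~\ref{lem:test} with \(r=1\) to arbitrary translates \(\xi(\cdot-s_1),\dots,\xi(\cdot-s_m)\). The corresponding system (\ref{testsys}) is periodic in time. Since \(m|\mu|>\nu\), the mean of \(Q(t)e^{-im\mu t}\) vanishes. Therefore
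\[
\Big|\frac1{8\ell}\int_0^{8\ell}\prod_{j=1}^m\big(w(t-s_j)e^{-i\mu(t-s_j)}\big)\,dt\Big|\le2e^{m-M}.
\]
Averaging over each \(s_j\) gives \(|w_\mu|^m\le2e^{m-M}\), so \(|w_\mu|\le6e^{-M/m}\). In particular,
\begin{equation}\label{decay}
|w_\mu|\le6e^{-(1-\theta)\sigma|\mu|}\qquad\text{for }|\mu|\le\theta\nu .
\end{equation}

\emph{Step 3: an analytic approximation.} Let \(\tilde w\) be the convolution of \(w\) with the centered Gaussian density of variance \(2\sigma/(\theta\nu)\). This multiplies \(w_\mu\) by \(e^{-\sigma\mu^2/(\theta\nu)}\), which is at most \(e^{-\sigma|\mu|}\) when \(|\mu|\ge\theta\nu\). The coefficients of \(\tilde w\) thus satisfy the bound in Eq.~(\ref{decay}) for all \(\mu\). Summing the series shows that \(\tilde w\) is holomorphic and
\begin{equation}\label{wbound}
|\tilde w|\le C\log R\quad\text{on }|\im z|<\sigma':=(1-2\theta)\sigma .
\end{equation}
Put \(\ell'=(1+2\theta)\ell\) and \(J_\pm=\pm[\ell',2\ell]\). The function \(w\) equals \(w_\pm\) within distance \(\theta\ell\) of \(J_\pm\). The Gaussian tail bound gives
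\begin{equation}\label{wsmall}
|\tilde w-w_\pm|\le4e^{-\theta^3\ell^2\nu/(4\sigma)}\le4e^{-cN}\quad\text{on }J_\pm .
\end{equation}

\emph{Step 4: propagation of smallness.} In the strip \(|\im z|<\sigma'\) slit along \([x,\infty)\), with \(x>0\), the harmonic measure of the slit at the origin is
\[
\varpi(x)=\frac2\pi\arcsin e^{-\pi x/(2\sigma')}.
\]
Indeed, \(z\mapsto(e^{\pi(x-z)/\sigma'}-1)^{1/2}\) maps this domain onto the right half-plane and the slit onto \((-i,i)\). Harmonic measure is a Brownian hitting probability, and hitting probabilities are subadditive. For large \(R\), the harmonic measure of \(J_+\) at the origin, in the strip slit along \(J_+\), is therefore at least
\[
\varpi(\ell')-\varpi(2\ell)\ge\tfrac12e^{-\pi\ell'/(2\sigma')}=\tfrac12R^{-\kappa},\qquad \kappa=\frac{\pi(1+2\theta)}{2\alpha(1-2\theta)}.
\]
The same holds for \(J_-\). Since \(\alpha>\pi/2\), we have \(\kappa<1\) for small \(\theta\).

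We now use the two-constants theorem \cite{ransford}: if a holomorphic function is bounded by \(B\) in a domain and by \(B\eta\), with \(\eta\le1\), on a boundary set of harmonic measure at least \(\varpi\) at \(z_0\), then it is bounded by \(B\eta^\varpi\) at \(z_0\). With Eqs.~(\ref{wbound}) and (\ref{wsmall}), this gives
\[
|\tilde w(0)-w_\pm|\le C\log R\,\exp(-cNR^{-\kappa})=C\log R\,\exp\Big(-c\lambda\frac{R^{1-\kappa}}{\log R}\Big).
\]
For large \(R\), uniformly in \(\lambda\ge1\), the right-hand side is less than \(\theta e^{-\lambda}/4\). This contradicts Eq.~(\ref{jump}).

\emph{The planar case.} Take \(\alpha=2\pi+\delta\), and replace Steps 2 and 3 by Lemma~\ref{lem:phase}, which uses only a planar system. The function \(\tilde w=e^{iq}\) is bounded by \(e^2\) on \(|\im z|<\sigma':=\sigma/4\), and it is within \(2e^{-M/2}\) of \(w\) on \(\R\). Step 4 then applies with \(\kappa=2\pi(1+2\theta)/\alpha<1\). \(\square\)

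\section{Proof of Theorem 3}

\subsection{Proof of Theorem 3, item (1)}

The variable \(x=\varphi-\omega t\) solves Eq.~(\ref{sys}) with the admissible field \(F(t,x)=f(x+\omega t)\). Since \(K_*\) is even, \(\psi=\omega t+K_**x\). Put \(h=H(0,\cdot)\) and \(g=G(0,\cdot)\). Both \(h-\mathrm{id}\) and \(g\) are \(2\pi\)-periodic in each variable. Because Eq.~(\ref{net}) is autonomous,
\[
H(t,a)=h(a+\omega t)-\omega t,\qquad G(t,y)=g(y+\omega t).
\]
The field \(\Gamma(0,y)=\int V(s)g(y-\omega s)\,ds\) has Fourier coefficients \(\hat V(k\cdot\omega)g_k\), which vanish for \(|k\cdot\omega|>\nu\). Now apply Eq.~(\ref{upper}) with \(\delta=(\pi-3)/2\). \(\square\)

\subsection{Proof of Theorem 3, item (2)}

Since \(|g|\le1\) on \(S_{1/4}\), we have \(|g_k|\le e^{-\|k\|_1/4}\). Together with item 1, this gives \(|g_k|\le e^{-3N/2}\) for every \(k\notin\mathcal L\). A weighted geometric mean of the two bounds yields
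\[
\sum_{k\notin\mathcal L}|g_k|\le e^{-N}\sum_{k\in\mathbb Z^d}e^{-\|k\|_1/12}\le25^de^{-N}.
\]

The kernel \(K_*\) is unimodal, so its distributional derivative has total variation \(2K_*(0)\). By the last inequality in Eq.~(\ref{Z}), this is at most \(3\sqrt\lambda\log R/\ell\). Hence
\[
|\psi^{\rm obs}-\psi|\le\zeta,\qquad |\dot\psi^{\rm obs}-\dot\psi|\le3\zeta\sqrt\lambda\log R/\ell .
\]
Also, \(g\) is \(4\)-Lipschitz on \(\R^d\), and \(4\eps\le1/\ell\). Each entry of the residual vector of \(c_i\) is therefore at most \(25^d\eps e^{-N}+4\zeta\sqrt\lambda\log R/\ell\). The vector \(\Psi(\hat c_i-c_i)\) is the orthogonal projection of this residual onto the range of \(\Psi\), and the claim follows. \(\square\)

\subsection{Proof of Theorem 3, item (3)}

Fix \(t\), and put \(\Omega=\omega+\eps\bar f(z(t))\). Since \(D\bar f\,\omega=0\), the time derivative of \(\bar f(z)\) is \(\mathcal O(\eps)\). Thus \(z(t-s)=z(t)-s\Omega+\mathcal O(\eps^2\ell^2)\) for \(|s|\le\ell\). For bounded \(k\), it follows that
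\[
K_**z=z+\mathcal O(\eps^2\ell^2),\qquad K_**e^{ik\cdot z}=\hat K_*(k\cdot\Omega)e^{ik\cdot z}+\mathcal O(\eps^2\ell^2).
\]
If \(k\cdot\omega=0\), then \(\hat K_*(k\cdot\Omega)=1+\mathcal O(\eps^2\ell^2)\), because \(K_*\) is even. If \(|k\cdot\omega|\ge2\nu\), then \(\hat K_*(k\cdot\Omega)=\mathcal O(e^{-N})\) for small \(\eps\), by Eqs.~(\ref{Elow}), (\ref{EL}) and (\ref{upper}).

We have \(\dot\varphi=\omega+\eps\bar f+\eps Du\,(\omega+\eps\bar f)+\mathcal O(\eps^3)\), and the term containing \(Du\) has only modes with \(|k\cdot\omega|\ge2\nu\). Since \(\ell\ge R_0/\nu\), filtering gives
\[
\psi=z+\mathcal O(\eps^2\ell^2+\eps e^{-N}),\qquad \dot\psi=\omega+\eps\bar f(z)+\mathcal O(\eps^3\ell^2+\eps e^{-N}).
\]
Substituting the first relation into the second proves the claim, because \(\psi\) ranges over the whole torus. \(\square\)

\section{Justification of the Benchmark\label{app:bench}}

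This is Neishtadt's iteration \cite{neishtadt}, with the period average replaced by convolution with \(W_{\nu/2}\). Let \(\eps/\nu\) be small. The Dirac mass minus \(W_{\nu/2}\) has an integrable primitive \(U\), with \(\|U\|\le C/\nu\).

Suppose that the field is \(\eps(\Gamma+\Delta)\) on \(S_\rho\), where \(\Gamma\) is \(\nu\)-slow, \(|\Gamma|\le2\|W\|\) and \(|\Delta|\le\eta\le1\). Substitute \(x=z+\eps u(t,z)\), with \(u=U*\Delta\). The new field is \(\eps(\Gamma_++\Delta_+)\), where \(\Gamma_+=\Gamma+W_{\nu/2}*\Delta\) is \(\nu\)-slow and
\[
\Delta_+=(\mathrm{Id}+\eps Du)^{-1}\big[(\Gamma+\Delta)(t,x)-(\Gamma+\Delta)(t,z)-\eps Du\,\Gamma_+\big].
\]
For a large absolute constant \(C_1\), Cauchy's estimate gives \(|\Delta_+|\le\eta/2\) on \(S_{\rho-C_1\eps/\nu}\).

Start from \(\Gamma=0\) and \(\Delta=F\), and perform \(\lfloor\nu/(2C_1\eps)\rfloor\) steps. The remainders decrease geometrically, so the bound on \(\Gamma\) persists and the total displacement is \(\mathcal O(\eps/\nu)\) on \(S_{1/2}\). The final remainder obeys Eq.~(\ref{bench}).

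\end{document}
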